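# Replications versus Exact Evaluations in Kriging-Based Optimization: Matching High-Confidence Bounds for Every Continuous Kernel

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Noisy kriging-based optimization is compared with its noise-free counterpart in both directions.
- At high confidence, gap-normalized replications match exact evaluations, objective by objective.
- A minimax lower bound is proved for every continuous kernel on a compact domain.
- At fixed confidence, the worst-case budget is at most quadratic in the noise-free complexity, and the square can occur.

## Abstract

Pedrielli, Wang and Ng (2020) analyze a noisy kriging optimizer through its deterministic counterpart. This paper determines how far that principle reaches. We consider a known continuous kernel on a compact domain, an objective of bounded norm in its reproducing kernel Hilbert space, and independent Gaussian noise with a known variance function.

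Weight each replication by its squared optimality gap, enlarged by the target accuracy ε, and divide by the noise variance. As the error probability δ vanishes, the least achievable median of this weighted count is log(1/δ) times the number of exact evaluations needed to certify an ε-optimal point of the same objective. This holds for every objective within half the norm bound, up to one evaluation and up to universal factors in the count, the accuracy and the norm bound. A single two-stage procedure attains it.

For constant variance σ², let n be the worst-case deterministic noise-free complexity. Up to the same adjustments, the worst-case budget lies between σ²ε⁻²n log(1/δ) and n + σ²ε⁻²n(n + log(1/δ)). This gives the minimax rate at confidence 1 − 1/T, up to constants, for every Hölder kernel of rank at least three on a compact Euclidean domain. Examples show that the square, the determinism of the counterpart and the Hilbert structure are all needed.

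**Keywords:** Simulation optimization; Stochastic kriging; Budget allocation; Minimax lower bounds

## 1 Introduction and Motivation

A simulation optimizer with a finite budget must decide how many locations to visit and how often to replicate each one. Without noise, only the first decision exists, and kriging methods such as Efficient Global Optimization (EGO; Jones et al., 1998) address it. Among finitely many independent systems, only the second exists, and Optimal Computing Budget Allocation (OCBA; Chen et al., 2000) addresses it.

Two-stage methods combine these tools (Quan et al., 2013). The eTSSO algorithm of Pedrielli et al. (2020) also increases the budget per iteration by comparing simulation variance with model variance. Following Pasupathy et al. (2018), its authors view eTSSO as a perturbed EGO and seek to transfer EGO's convergence rate to it. Their argument takes linear convergence of EGO as a premise. However, the rates of Bull (2011) on which that premise rests are polynomial, and EGO with a Gaussian correlation can be inconsistent (Yarotsky, 2013). We use none of their results, but we take up the question behind them: *does the cost of the noise-free problem determine the cost of the noisy one?*

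For general function classes the answer is no. One exact evaluation can suffice where no finite noisy budget does (Brukhim et al., 2025). For convex classes, Chen et al. (2024) characterize the noisy cost up to a square, through quantities defined by the noisy experiment. For Lipschitz functions, instance-dependent costs of certification are known without noise (Bachoc et al., 2021) and with it (Zhao, 2026).

For kernels, two lines of work are closest to ours. The first gives general upper bounds in terms of the information gain, both for regret (Vakili et al., 2021; Li and Scarlett, 2022; Wang et al., 2026) and for the number of distinct locations (Calandriello et al., 2022). The lower bounds against which these are judged are constructed for particular families, chiefly Matérn and Gaussian kernels (Scarlett et al., 2017; Cai and Scarlett, 2021). The second expresses instance-dependent budgets as optimal design problems (Soare et al., 2014; Fiez et al., 2019; Camilleri et al., 2021). See also Maiti et al. (2026) for worst-case bounds in finite-dimensional linear models. To our knowledge, neither line gives a two-sided comparison with noise-free optimization for an arbitrary kernel.

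We prove such a comparison, assuming that the kernel, a norm bound and the noise variances are known. OCBA suggests the right unit. It gives an inferior system a number of replications proportional to variance over squared gap. Adding up squared gap over variance across replications therefore counts systems. We show that under an arbitrary continuous kernel, at high confidence, this sum counts *exact evaluations*. The comparison loses universal factors in the accuracy and norm bound, and its lower half concerns objectives within half that bound. Applied to a flat objective, it yields a minimax lower bound for every such kernel.

Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, and Section 5 examines their limits on three test problems. Section 6 concludes. Proofs are collected in the Appendix.

## 2 Background: Optimization with and without noise

Let $\mathbb X$ be a compact metric space and $K$ a continuous positive semidefinite kernel with $K(x,x)\le\tau^2$. Let $\mathcal H$ be its reproducing kernel Hilbert space. With $\phi(x)=K(\cdot,x)$, we have $h(x)=\langle h,\phi(x)\rangle$ for $h\in\mathcal H$.

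We minimize $f\in\mathcal H$, knowing that $\|f\|\le B$. Write $\Delta(x)=f(x)-\min f$, and let $x^*$ be a minimizer. A point is *ε-optimal* if its gap is at most ε.

### 2.1 Deterministic optimization

Let $n(\varepsilon)$ be the least number of exact evaluations with which a deterministic adaptive algorithm finds an ε-optimal point of every $f$ with $\|f\|\le B$. The corresponding quantity for one objective is as follows.

**Definition 1 (Certificate size).** $n_f(\varepsilon,r)$ is the least size of a set $\mathbb S\subset\mathbb X$ for which some point $\hat x$ is ε-optimal for every $f+h$ with $\|h\|\le r$ and $h|_{\mathbb S}=0$.

This number is finite, since a fine net containing $x^*$ qualifies. Lemma 1(c) identifies it, up to a factor in $r$, with the cost of the best noise-free algorithm tailored to $f$.

### 2.2 Stochastic optimization

A replication at $x$ returns $f(x)+\sigma(x)\xi$, where $\xi$ is a fresh standard normal variable. The function $\sigma$ is known and measurable, with $0<\sigma_-\le\sigma(x)\le\sigma_+<\infty$. Our upper bounds only require independent centered noise that is sub-Gaussian with parameter $\sigma(x)$.

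A procedure may be adaptive and randomized, and may choose when to stop. It is *(ε, δ)-correct* if, for every $\|f\|\le B$, it stops almost surely and returns an ε-optimal point with probability at least $1-\delta$.

**Definition 2 (Effort).** The effort of a run with replications at $x_1,\dots,x_T$ is

$$W=\sum_{t=1}^T\frac{(\varepsilon+\Delta(x_t))^2}{\sigma^2(x_t)}. \tag{1}$$

Some normalization is unavoidable in a comparison at a fixed objective. Two independent systems require at most two exact evaluations, whereas the number of replications depends on their gap and variances.

## 3 The Balanced Two-Stage Algorithm

Fix a smallest set $\mathbb G\subset\mathbb X$ such that every $x$ has some $z\in\mathbb G$ with $B\|\phi(x)-\phi(z)\|\le\varepsilon/2$. This set is finite, and $\min_{\mathbb G}f\le\min f+\varepsilon/2$.

One iteration takes a tolerance function $u:\mathbb G\to(0,\infty)$ and an error probability $\beta$.

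**Search stage.** Put $\psi(z)=B\phi(z)/u(z)$. For a design $\mathbb S=\{x_i\}$, define

$$q_{\mathbb S}(z)=\min_w\Big\{\Big\|\psi(z)-\sum_iw_i\psi(x_i)\Big\|^2+|w|^2\Big\}, \tag{2}$$

and let $w(z)$ be the minimizer. Then $u^2(z)q_{\mathbb S}(z)$ is the stochastic kriging variance (Ankenman et al., 2010) for covariance $B^2K$ and nuggets $u^2(x_i)$. Thus $q_{\mathbb S}$ compares model variance with intended simulation variance, in the spirit of eTSSO.

Start from the empty design and make the following moves, one at a time, until neither applies:

- add a point $z$ with $q_{\mathbb S}(z)>1$;
- delete a point $z\in\mathbb S$ with $q_{\mathbb S}(z)<3/8$.

No simulation is run in this stage. It is a variable-size version of the exchange method for D-optimal design (Fedorov, 1972; Madan et al., 2019).

**Evaluation stage.** Run

$$m_i=\Big\lceil L\frac{\sigma^2(x_i)}{u^2(x_i)}\Big\rceil,\qquad L=\min\Big\{8|\mathbb S|\log5+8\log\frac1\beta,\ 2\log\frac{2|\mathbb G|}{\beta}\Big\} \tag{3}$$

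fresh replications at $x_i$. From the sample means $\bar y_i$, form the kriging predictor

$$\hat f(z)=u(z)\sum_iw_i(z)\frac{\bar y_i}{u(x_i)}.$$

The full procedure sets $u$ from the estimated gaps, so (3) has the OCBA form. It locates the optimum at moderate confidence and verifies it at high confidence, a device used by Karnin (2016).

**Algorithm 1.** The inputs are $\varepsilon>0$, $\delta\in(0,1/16)$ and $\alpha\in(0,1/4]$. Set $J=\max\{0,\lceil\log_2(2B\tau/\varepsilon)\rceil\}$ and $\varepsilon_j=2^{J-j}\varepsilon$. For passes $p=1,2,\dots$:

1. Set $u_0\equiv\varepsilon_0/32$.
2. For $j=0,\dots,J-1$, run an iteration with inputs $(u_j,2^{j-J}\alpha)$, obtaining $\hat f_j$. Set
$$u_{j+1}=\big(\varepsilon_{j+1}+\hat f_j-\min\hat f_j\big)/32.$$
3. Run an iteration with inputs $(u_J,2^{-p}\delta)$, obtaining $\hat f_J$.
4. If $\min(\hat f_J+2u_J)-\min(\hat f_J-2u_J)\le\varepsilon/2$, stop and return a minimizer of $\hat f_J+2u_J$.

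## 4 Finite-Budget and Asymptotic Behavior

The analysis has three parts.

- Part 1 studies the deterministic counterpart and a single iteration (Lemmas 1–3).
- Part 2 compares noisy and noise-free costs at a given objective (Theorems 1–2).
- Part 3 derives worst-case budgets and convergence rates (Theorem 3 and Corollaries 2–4).

### 4.1 Notation and Terminology

The assumptions of Section 2 hold throughout, and $0<\delta<1/16$. The letter $C$ denotes a universal constant that may change between occurrences.

Let $W_f^*(\varepsilon,\delta)$ be the infimum of those $w$ for which some (ε, δ)-correct procedure has $P_f(W\le w)\ge1/2$. Let $T^*(\varepsilon,\delta)$ be the least $T$ for which some (ε, δ)-correct procedure always uses at most $T$ replications.

### 4.2 Main Results

We begin with the deterministic problem. Part (b) below is the classical link between optimization and uniform approximation (Novak, 1988).

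**Lemma 1.**

(a) *There is a subspace $V\subset\mathcal H$ of dimension at most $n_f(\varepsilon,r)+1$ such that $r\operatorname{dist}(\phi(x),V)\le\varepsilon+\Delta(x)$ for all $x$.*

(b) *For the zero objective, $n(2\varepsilon)\le n_0(\varepsilon,B)\le n(\varepsilon)$.*

(c) *Let $\|f\|\le B/2$. Among deterministic noise-free algorithms that are ε-accurate on the ball of radius $B$, the least number of evaluations made at $f$ lies between $n_f(\varepsilon,B/2)$ and $n_f(\varepsilon,2B)$.*

The next lemma converts a subspace into a design. Such conversions are familiar in noise-free approximation (Binev et al., 2011). Here the kriging weights must also stay bounded, which (2) ensures.

**Lemma 2.** *Let $\psi$ map any set into a Hilbert space, with $\|\psi\|\le R$. Suppose that every $\psi(z)$ is within $1/2$ of one $k$-dimensional subspace. Then the search stage ends after at most $12k\log(1+4R^2)$ moves. Its design satisfies $|\mathbb S|\le8k$ and $q_{\mathbb S}\le1$ everywhere.*

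**Lemma 3.** *For any $u$ and any $\|f\|\le B$, one iteration gives $|\hat f-f|\le2u$ throughout $\mathbb G$ with probability at least $1-\beta$.*

The first theorem says that every efficient noisy procedure yields a small noise-free certificate.

**Theorem 1 (Lower bound).** *If $\|f\|\le B/2$, then*

$$W_f^*(\varepsilon,\delta)\ge\frac{n_f(2\varepsilon,B/4)-1}{64}\log\frac1{16\delta}.$$

The second says that Algorithm 1 benefits from a small certificate without knowing it.

**Theorem 2 (Upper bound).** *Algorithm 1 is (ε, δ)-correct. For $\|f\|\le B$, put*

$$N=n_f(\varepsilon/2,128B)+1,\qquad\Lambda=\min\{N,\log|\mathbb G|\},\qquad\rho=\frac{(\varepsilon+2B\tau)^2}{\sigma_-^2}.$$

*With probability at least $1-\alpha-\delta$, it stops in the first pass, simulates at most $8(J+1)N$ locations, and satisfies*

$$W\le CN\log\frac1\delta+CN(J+1)\Big(\Lambda+J+\log\frac1\alpha+\rho\Big), \tag{4}$$

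$$T\le8(J+1)N+C\frac{\sigma_+^2}{\varepsilon^2}N\Big(\Lambda+\log\frac1{\alpha\delta}\Big). \tag{5}$$

Take $\alpha=1/4$. The last term of (4) does not depend on δ, so the two theorems combine at once.

**Corollary 1 (Equivalence).** *For every $\|f\|\le B/2$,*

$$\frac{n_f(2\varepsilon,B/4)-1}{64}\le\liminf_{\delta\to0}\frac{W_f^*(\varepsilon,\delta)}{\log(1/\delta)}\le\limsup_{\delta\to0}\frac{W_f^*(\varepsilon,\delta)}{\log(1/\delta)}\le C\big(n_f(\varepsilon/2,128B)+1\big).$$

The constants do not depend on the kernel, the domain, the objective or the variance function. In the worst case, the comparison concerns the unweighted budget.

**Theorem 3 (Worst-case budget).** *Let σ be constant, and put $N=n(\varepsilon/16)+1$. Then*

$$T^*(\varepsilon,\delta)\ge\frac{\sigma^2}{64\varepsilon^2}\big(n(16\varepsilon)-1\big)\log\frac1{16\delta},$$

$$T^*(\varepsilon,\delta)\le8N+C\frac{\sigma^2}{\varepsilon^2}N\Big(\min\{N,\log|\mathbb G|\}+\log\frac1\delta\Big).$$

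*The upper bound is attained by equal replication on a fixed design of at most $8N$ points.*

For example, take any family of kernels indexed by a dimension $d$, with $B=\sigma=1$ and $\delta=1/32$. The noisy budget is polynomial in $(d,1/\varepsilon)$ if and only if the deterministic noise-free complexity is.

We next express the noisy rate through the optimal noise-free errors $e_k=\inf\{\varepsilon:n(\varepsilon)\le k\}$.

**Corollary 2 (Convergence rate).** *Let σ be constant, $\mathbb X\subset\mathbb R^d$, $K$ Hölder continuous, and $\dim\mathcal H\ge3$. Put $R_T=\inf\{\varepsilon:T^*(\varepsilon,1/T)\le T\}$ and*

$$\Psi_T=\min_{k\ge1}\Big\{e_k+\sigma\sqrt{\frac{k\log T}{T}}\Big\}.$$

*Then $\Psi_T/32\le R_T\le A\Psi_T$ for all large $T$, where $A$ does not depend on $T$.*

This answers the worst-case form of the allocation question behind eTSSO. If $k$ attains the minimum, it suffices to divide the budget equally among $O(k)$ locations.

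**Corollary 3 (Information gain).** *Let σ be constant and $B=\tau=1$. Let $\gamma_T$ be the maximum of $\frac12\log\det(I+\sigma^{-2}[K(x_i,x_j)])$ over $x_1,\dots,x_T$. If a procedure with budget $T$ has expected gap at most $r>0$ throughout the unit ball, then*

$$r^2\ge\frac{\sigma^2}{T}\Big(\frac{\gamma_T}{C\log(e+T/\sigma^2)}-1\Big).$$

Hence simple-regret bounds of order $\sqrt{\gamma_T/T}$ cannot be improved beyond logarithmic factors for any kernel with $\gamma_T/\log T\to\infty$. The same follows for cumulative-regret bounds of order $\sqrt{T\gamma_T}$, by returning a uniformly chosen past query.

Finally, we obtain a transfer from EGO of the kind sought by Pedrielli et al. (2020). It concerns optimality gaps under Algorithm 1, and makes no claim about eTSSO itself.

**Corollary 4 (Transfer from EGO).** *Run noise-free EGO on an objective with $\|f\|\le B$, using prior mean zero and covariance $B^2K$. Let $I_k$ be the largest expected improvement after $k$ evaluations. There is a universal $C_0$ such that $C_0I_k\le\varepsilon$ implies $n_f(\varepsilon,128B)\le k+1$.*

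*In particular, suppose that $I_k$ decays geometrically, and fix α and δ. With probability at least $1-\alpha-\delta$, Algorithm 1 uses $O(\log^2(1/\varepsilon))$ locations and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ replications as $\varepsilon\to0$.*

## 5 Analytical Test Problems

In this section σ is constant, $B=1$ and $\delta=1/32$.

### 5.1 Impact of the confidence level

At fixed confidence, the square in Theorem 3 is needed even for the Gaussian correlation. The example adapts the usual hypercube construction for linear bandits (see Shamir, 2015).

**Proposition 1.** *Let $\varepsilon\le2^{-12}$, $K(x,y)=e^{-|x-y|^2/2}$ and $\mathbb X=\{\pm8\varepsilon/\sqrt d\}^d$. Then $n(\varepsilon/16)\le8(d+1)$, while $T^*(\varepsilon,\delta)\ge\sigma^2d^2/(64\varepsilon^2)$.*

### 5.2 Choice of counterpart and of function class

Random sketches can help greatly without noise (Mathé, 1991; see Krieg, 2026, for optimization). That advantage disappears under noise, so the counterpart has to be deterministic.

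**Proposition 2.** *For every $M\ge4$ there is a kernel with $\tau=1$ and $T^*(1/32,\delta)\ge\sigma^2M$ for which a randomized algorithm is $(1/32,\delta)$-correct with $O(\log M)$ exact evaluations.*

The Hilbert ball also cannot be replaced by an arbitrary symmetric convex class. The example uses nearly orthogonal vectors, as in Lattimore et al. (2020).

**Proposition 3.** *Let $0<a<1$ and $M\ge2$. There is a symmetric convex class of functions bounded by one on which $\lceil4a^{-2}\log M\rceil$ exact evaluations give accuracy $2a$ deterministically, while every $(1/4,\delta)$-correct procedure needs a budget of at least $\sigma^2M$.*

## 6 Conclusions

Under a known continuous kernel, the deterministic counterpart controls noisy optimization from both sides. At high confidence it determines the effort at each objective within half the norm bound. For constant variance, it also determines the worst-case budget. Both statements allow one extra evaluation and constant factors in the count, accuracy and norm bound.

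At fixed confidence, the worst-case bounds still differ by the factor $\min\{N,\log|\mathbb G|\}$. Proposition 1 shows that this factor cannot be removed in general, but we have not determined its correct replacement for each kernel. Estimated kernels and variances are not covered. The constants, especially $C_0$, are large, and no claim is made about practical performance.

## APPENDIX: Proofs

We use the standard change-of-measure argument (see Kaufmann et al., 2016). For a run of bounded length, the chain rule gives

$$\mathrm{KL}(P_f\|P_{f+h})=\frac12E_f\sum_t\frac{h^2(x_t)}{\sigma^2(x_t)}. \tag{6}$$

For any event $E$, data processing gives

$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2. \tag{7}$$

### Proof of Lemma 1

(a) Let $(\mathbb S,\hat x)$ be a smallest certificate, and put $U=\operatorname{span}\phi(\mathbb S)$. Every $h\perp U$ with $\|h\|\le r$ satisfies

$$h(\hat x)-h(x)\le\varepsilon+f(x)-f(\hat x)\le\varepsilon+\Delta(x).$$

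The supremum of the left side over such $h$ is $r\operatorname{dist}(\phi(\hat x)-\phi(x),U)$. Take $V=U+\mathbb R\phi(\hat x)$.

(b) Run an ε-accurate algorithm on the zero function. It makes the same queries and returns the same point on every function that vanishes at those queries. This gives a certificate, so $n_0(\varepsilon,B)\le n(\varepsilon)$.

Conversely, evaluate $f$ on a certificate $\mathbb S$ for zero. The data determine the orthogonal projection $g$ of $f$ onto $\operatorname{span}\phi(\mathbb S)$. The residual $h=f-g$ vanishes on $\mathbb S$ and has norm at most $B$. Applying the certificate to $\pm h$ gives $|h(x)-h(\hat x)|\le\varepsilon$ for all $x$. A minimizer of $g$ is therefore $2\varepsilon$-optimal for $f$.

(c) The lower bound follows as in (b), by running the algorithm on $f$. For the upper bound, evaluate a certificate of radius $2B$. If the values agree with those of $f$, return its point $\hat x$. Otherwise, run any ε-accurate algorithm. ∎

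### Proof of Lemma 2

If $k=0$, no move is made and the claim holds. Assume $k\ge1$.

For a design of size $s$, let $G$ be the Gram matrix of the vectors $\psi(x_i)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Put $Q=I+\sum_i\psi(x_i)\otimes\psi(x_i)$. Solving (2) gives $q_{\mathbb S}(z)=\langle\psi(z),Q^{-1}\psi(z)\rangle$.

Adding $z$ therefore multiplies $\det(I+G)$ by $1+q_{\mathbb S}(z)$, and deleting $z$ multiplies it by $1-q_{\mathbb S}(z)$. In particular, design points have $q_{\mathbb S}<1$ and are never duplicated.

Let $V$ be the given subspace. The variational characterization of eigenvalues gives

$$\sum_{j>k}\lambda_j\le\sum_i\operatorname{dist}(\psi(x_i),V)^2\le s/4. \tag{8}$$

Consider the potential $F=\log\det(I+G)-s\log(7/4)$, which starts at zero. An addition raises it by more than $\log(8/7)$ and a deletion by more than $\log(35/32)$. Both exceed $1/12$.

By (8), concavity of the logarithm and $\log(7/4)>1/2$,

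$$F\le k\log(1+sR^2/k)-s/4\le k\log(1+4R^2).$$

The last step uses $1+sR^2/k\le(1+4R^2)e^{s/(4k)}$. This bounds the number of moves.

At termination, $q_{\mathbb S}\le1$ everywhere, and

$$\frac{3s}8\le\sum_iq_{\mathbb S}(x_i)=\sum_j\frac{\lambda_j}{1+\lambda_j}\le k+\frac s4.$$

Hence $s\le8k$. ∎

### Proof of Lemma 3

The search terminates by Lemma 2, applied with the span of $\psi(\mathbb G)$. Both terms in (2) are then at most one.

The variables $\zeta_i=(\bar y_i-f(x_i))/u(x_i)$ are independent, centered and sub-Gaussian with variance proxy $1/L$. Moreover,

$$\frac{\hat f(z)-f(z)}{u(z)}=\Big\langle\frac fB,\sum_iw_i(z)\psi(x_i)-\psi(z)\Big\rangle+w(z)^\top\zeta.$$

The first term has modulus at most one, and $|w(z)|\le1$. It remains to bound the probability that $|w(z)^\top\zeta|>1$ for some $z$.

A union bound over $\mathbb G$ gives $2|\mathbb G|e^{-L/2}$. Alternatively, the event implies $|\zeta|>1$. The unit sphere has a $1/2$-net of size at most $5^{|\mathbb S|}$, and $|\zeta|>1$ forces $v^\top\zeta>1/2$ for some $v$ in that net. This gives the bound $5^{|\mathbb S|}e^{-L/8}$. By (3), one of these two bounds is at most β. ∎

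### Proof of Theorem 1

Take an (ε, δ)-correct procedure with $P_f(W\le w)\ge1/2$. Truncate it just before any replication that would take (1) above $w$. The truncation rule always uses the gaps of this fixed $f$, whichever objective generates the data. Each replication contributes at least $\varepsilon^2/\sigma_+^2$, so the truncated run has bounded length.

For the truncated run, define the finite measure

$$\mu(D)=E_f\sum_t\frac{\mathbf 1\{x_t\in D\}}{\sigma^2(x_t)}.$$

Write $\|\cdot\|_\mu$ for the $L^2(\mu)$ seminorm. Put $g=\Delta+2\varepsilon$ and $\ell=\frac12\log\frac1{16\delta}$. Then

$$\int g^2\,d\mu\le4w. \tag{9}$$

Let $\mathcal H_0=\{h\in\mathcal H:h(x^*)=0\}$, and let $\phi_0(x)$ be the projection of $\phi(x)$ onto $\mathcal H_0$.

*Step 1: a pointwise inequality.* Take $h\in\mathcal H_0$ with $\|h\|\le B/2$. Suppose that a point $\hat x$ is ε-optimal for both $f+h$ and $f-h$. Then

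$$|h(\hat x)-h(x)|\le\varepsilon+f(x)-f(\hat x)\le\varepsilon+\Delta(x)\quad\text{for all }x.$$

Taking $x=x^*$ gives $|h(\hat x)|\le\varepsilon$, and hence $|h|\le g$ everywhere.

Consequently, if $|h(x)|>g(x)$ somewhere, no answer is correct for both objectives. For one of the two signs, the event that the procedure stops without truncation and answers incorrectly for $f\pm h$ has $P_f$-probability at least $1/4$. Under $f\pm h$, which has norm at most $B$, this event has probability at most δ. By (6) and (7),

$$\tfrac12\|h\|_\mu^2\ge\tfrac14\log(1/\delta)-\log2=\ell/2.$$

Thus $\|h\|\le B/2$ and $\|h\|_\mu^2<\ell$ together imply $|h|\le g$. By homogeneity,

$$|h(x)|\le g(x)\max\Big\{\frac{2\|h\|}B,\frac{\|h\|_\mu}{\sqrt\ell}\Big\}\qquad(h\in\mathcal H_0,\ x\in\mathbb X). \tag{10}$$

*Step 2: a small subspace.* The quadratic form $\|h\|_\mu^2$ on $\mathcal H_0$ is represented by a positive operator of trace at most $\tau^2\mu(\mathbb X)$. Let $V$ be the span of its eigenvectors with eigenvalue above $4\ell/B^2$, and put $k=\dim V$.

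On $V$, the second entry in (10) is the larger one. Let $h_1,\dots,h_k$ be an $L^2(\mu)$-orthonormal basis of $V$. Applying (10) to $\sum_ia_ih_i$ and maximizing over unit vectors $a$ gives

$$\sum_ih_i^2(x)\le g^2(x)/\ell.$$

Integrating and using (9), we obtain $k\le4w/\ell$.

On the orthogonal complement of $V$ in $\mathcal H_0$, the first entry in (10) is the larger one. Therefore

$$\operatorname{dist}(\phi_0(x),V)\le2g(x)/B\quad\text{for all }x.$$

*Step 3: a certificate.* Apply Lemma 2 on $\mathbb X$ to the bounded map $\psi=B\phi_0/(4g)$. It gives a set $\mathbb S$ of at most $8k$ points with

$$\operatorname{dist}\big(\phi_0(x),\operatorname{span}\phi_0(\mathbb S)\big)\le4g(x)/B.$$

If $h$ vanishes on $\mathbb S\cup\{x^*\}$ and $\|h\|\le B/4$, it follows that $|h|\le\Delta+2\varepsilon$. Then $x^*$ is $2\varepsilon$-optimal for $f+h$. Hence

$$n_f(2\varepsilon,B/4)\le8k+1\le1+\frac{64w}{\log(1/(16\delta))}.\qquad∎$$

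### Proof of Theorem 2

On $\mathbb G$, put $f_0=\min_{\mathbb G}f$ and $D=f-f_0$. Then $\Delta-\varepsilon/2\le D\le\Delta$. Call an iteration *accurate* if the conclusion of Lemma 3 holds. That lemma applies conditionally on the past, since each iteration uses fresh replications.

*Error probability.* If the last iteration of a pass is accurate and the stopping test succeeds, then $D(\hat x)\le\varepsilon/2$, so $\Delta(\hat x)\le\varepsilon$. The probability of a wrong answer is therefore at most $\sum_p2^{-p}\delta=\delta$.

*Tolerances.* All iterations of a given pass are accurate with conditional probability at least $1-\alpha-\delta$. On that event, we claim that

$$\frac{\varepsilon_j+D}{64}\le u_j\le\frac{\varepsilon_j+D}{16}\qquad(0\le j\le J). \tag{11}$$

For $j=0$, this follows from $D\le2B\tau\le\varepsilon_0$. If (11) holds at $j$, then $|\hat f_j-f|\le(\varepsilon_j+D)/8$. This gives $|\min\hat f_j-f_0|\le\varepsilon_j/8$, and so

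$$|\hat f_j-\min\hat f_j-D|\le\frac{2\varepsilon_j+D}8\le\frac{\varepsilon_{j+1}+D}2.$$

The definition of $u_{j+1}$ now gives (11) at $j+1$.

*Stopping.* On the same event, $4u_J\le(\varepsilon+D)/4$. Hence

$$\min(\hat f_J+2u_J)\le f_0+\varepsilon/4,\qquad\min(\hat f_J-2u_J)\ge f_0-\varepsilon/4,$$

and the test succeeds. Each pass therefore stops with probability at least $1-\alpha-\delta$, and the algorithm stops almost surely.

*Cost.* Suppose that the first pass is accurate throughout. By (11),

$$u_j\ge\frac{\varepsilon_j/2+\Delta}{64}\ge\frac{\varepsilon_j+\Delta}{128}. \tag{12}$$

Lemma 1(a) provides a subspace $V$ of dimension at most $N$ with $128B\operatorname{dist}(\phi(z),V)\le\varepsilon/2+\Delta(z)$. By (12), $B\phi/u_j$ stays within $1/2$ of $V$. Lemma 2 then bounds every design by $8N$ points.

The multipliers in (3) consequently satisfy

$$L_j\le C\big(\Lambda+J-j+\log(1/\alpha)\big)\quad(j<J),\qquad L_J\le C\big(\Lambda+\log(1/\delta)\big).$$

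By (12), each location in iteration $j$ contributes at most $128^2L_j+\rho$ to $W$. It receives at most $1+128^2L_j\sigma_+^2/\varepsilon_j^2$ replications. Summing the first bound gives (4). Summing the second, with $\varepsilon_j^{-2}=4^{j-J}\varepsilon^{-2}$, gives (5). ∎

### Proof of Theorem 3

At $f=0$, a procedure with budget $T$ has $W\le T\varepsilon^2/\sigma^2$. By scaling and Lemma 1(b),

$$n_0(2\varepsilon,B/4)=n_0(8\varepsilon,B)\ge n(16\varepsilon).$$

Theorem 1 gives the lower bound.

For the upper bound, run one iteration with $u\equiv\varepsilon/8$ and $\beta=\delta$, and return a minimizer of $\hat f$. By Lemma 3, with probability at least $1-\delta$ this point is $\varepsilon/2$-optimal on $\mathbb G$, hence ε-optimal on $\mathbb X$.

Lemma 1(a,b), applied to the zero objective, gives a subspace $V$ of dimension at most $N$ with $B\operatorname{dist}(\phi(x),V)\le\varepsilon/16$. Lemma 2 gives $|\mathbb S|\le8N$, and (3) gives the budget. The design does not depend on the observations. ∎

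### Proof of Corollary 2

Put $t=\sigma\sqrt{\log T/T}$. Three of the vectors $\phi(x)$ are linearly independent, so they cannot be arbitrarily close to two-dimensional subspaces. Lemma 1(a,b) therefore gives $e_1>0$. Take $T\ge256$ large enough that $t\le e_1$.

Suppose that $T^*(\varepsilon,1/T)\le T$, and let $k=n(16\varepsilon)$. Theorem 3 gives $k-1\le128\varepsilon^2/t^2$. If $k\ge2$, then $t\sqrt k\le16\varepsilon$, so $\Psi_T\le32\varepsilon$. If $k\le1$, then $\Psi_T\le e_1+t\le2e_1\le32\varepsilon$. This proves the lower bound.

For the upper bound, let $k$ attain $\Psi_T$, and put $\varepsilon=A\Psi_T$ with $A>16$. In Theorem 3 we have $N\le2k$. Since $\varepsilon\ge t$ and $K$ is Hölder, $\log|\mathbb G|\le A'\log T$ for large $T$, with $A'$ independent of $A$ and $T$. Using $kt^2\le\Psi_T^2$, the required budget is at most

$$16k+C(A'+1)T/A^2.$$

Here $k=O(T/\log T)$, because $\Psi_T$ is bounded. The budget is therefore at most $T$ for a sufficiently large fixed $A$ and all large $T$. ∎

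### Proof of Corollary 3

By Markov's inequality, the procedure is $(32r,1/32)$-correct. Theorem 3 gives

$$k:=n(512r)+1\le2+CTr^2/\sigma^2.$$

By Lemma 1(a,b), every $\phi(x)$ is within $512r$ of one subspace of dimension at most $k$. In any $T$-point kernel matrix, the first $k$ eigenvalues are each at most $T$. As in (8), the others sum to at most $T(512r)^2$. Hence

$$2\gamma_T\le k\log(1+T/\sigma^2)+512^2Tr^2/\sigma^2\le C(1+Tr^2/\sigma^2)\log(e+T/\sigma^2).$$

Rearranging proves the claim. ∎

### Proof of Corollary 4

Let $m_k$ and $s_k$ be EGO's posterior mean and standard deviation, and let $y_k$ be its best observed value. Then

$$s_k(x)=B\operatorname{dist}\big(\phi(x),\operatorname{span}\{\phi(x_i):i\le k\}\big),\qquad|m_k-f|\le s_k.$$

Where $s_k>0$, the expected improvement equals $s_k\,\chi((y_k-m_k)/s_k)$. Here $\chi(z)=E(z+\xi)_+$, with $\xi$ standard normal, is positive and increasing.

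We have $y_k-m_k\ge-\Delta-s_k$. At any point where $128s_k>\Delta$, it follows that $I_k\ge s_k\chi(-129)$. With $C_0=128/\chi(-129)$, we obtain

$$128s_k\le\max\{\Delta,C_0I_k\}\quad\text{everywhere}.$$

Suppose that $C_0I_k\le\varepsilon$. If $h$ vanishes at $x_1,\dots,x_k,x^*$ and $\|h\|\le128B$, then $|h|\le128s_k\le\Delta+\varepsilon$. Thus $x^*$ is ε-optimal for $f+h$, which proves the first claim.

Under geometric decay, $N$, Λ and $J$ in Theorem 2 are all $O(\log(1/\varepsilon))$. The second claim follows. ∎

### Proof of Proposition 1

Put $r=8\varepsilon$. On $\mathbb X$,

$$K(x,y)=e^{-r^2}\sum_{j\ge0}\langle x,y\rangle^j/j!.$$

The terms with $j\le1$ have total rank at most $d+1$, and the others contribute at most $r^4$ to the diagonal. Every $\phi(x)$ is therefore within $r^2$ of one subspace of dimension at most $d+1$.

Lemma 2, applied to $\phi/(2r^2)$, gives at most $8(d+1)$ points at which interpolation has uniform error at most $2r^2$. Minimizing the interpolant has error at most $4r^2\le\varepsilon/16$.

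For the lower bound, let $f_s(x)=-\langle s,x\rangle/(2\sqrt d)$ for $s\in\{\pm1\}^d$. Its norm is at most $e^{r^2/2}/2\le1$. Each wrong sign in the answer adds $8\varepsilon/d$ to the gap. A correct procedure thus makes at most $d/8+d/32\le d/4$ sign errors in expectation.

Flipping one coordinate of $s$ changes $f_s$ by $8\varepsilon/d$ in modulus at every point. By (6) and Pinsker's inequality, the two laws of the run are within total variation $v=4\varepsilon\sqrt T/(d\sigma)$. Averaged over $s$, the expected number of sign errors is at least $d(1-v)/2$. Hence $v\ge1/2$, which is the claim. ∎

### Proof of Proposition 2

Let $K(x,y)=\langle x,y\rangle$. Let $\mathbb X\subset\mathbb R^M$ consist of the standard basis vectors and the points $s/(64\sqrt M)$, $s\in\{\pm1\}^M$. Objectives have the form $\langle\theta,\cdot\rangle$ with $|\theta|\le1$.

An exact evaluation at a random point of the second type reveals $\langle s,\theta\rangle$. The variable $s_i\langle s,\theta\rangle-\theta_i$ is centered and sub-Gaussian with variance proxy one. Averaging $O(\log M)$ draws therefore estimates all the $\theta_i$ within $1/64$, with probability at least $1-\delta$. At points of the second type, the estimate zero has error at most $1/64$. A minimizer of these estimates is then $1/32$-optimal.

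For any subspace $V$, the squared distances of the basis vectors from $V$ sum to $M-\dim V$. Lemma 1(a,b) thus gives $n(1/2)+1\ge3M/4$. By Theorem 3,

$$T^*(1/32,\delta)\ge16\sigma^2(3M/4-2)\log2\ge\sigma^2M.\qquad∎$$

### Proof of Proposition 3

Let $D=\lceil4a^{-2}\log M\rceil$. Hoeffding's inequality for random sign vectors yields unit vectors $v_1,\dots,v_M\in\mathbb R^D$ with $|\langle v_i,v_j\rangle|\le a$ for $i\ne j$.

Take the domain $\{1,\dots,M\}\cup\{1',\dots,D'\}$. For $\|\theta\|_1\le1$, define

$$f_\theta(i)=\theta_i,\qquad f_\theta(l')=M^{-1/2}\sum_i\theta_iv_{il}.$$

Exact evaluations at the primed points reveal $z=\sum_i\theta_iv_i$, and $|\langle v_i,z\rangle-\theta_i|\le a$. Every value is thus known within $a$, which gives accuracy $2a$.

Now consider a $(1/4,\delta)$-correct procedure with budget $T$. Under the zero objective, some unprimed point $i$ receives at most $T/M$ replications in expectation. Let $h=f_\theta$, with θ the $i$-th basis vector.

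Since $\max h-\min h\ge1$, no point is $1/4$-optimal for both $h$ and $-h$. Under the zero objective, the answer is therefore wrong for one of them with probability at least $1/2$. By (6) and (7),

$$\frac{T}{M\sigma^2}\ge\frac12\log32-\log2>1.\qquad∎$$
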